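\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.15in]{geometry}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\stmt}[2]{\medskip\noindent\textbf{#1:} {\itshape #2}\medskip}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}

\title{Can Disagreement Be Self-Fulfilling?\\
{\Large Unique and Multiple Equilibrium Learning Rules\\ on Undirected Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Banerjee and Compte, agents who mishear their neighbors choose how firmly to anchor on their initial opinions. We ask whether the network and the quality of information determine these choices. They do on every connected undirected network, at every positive noise level, if the persistent errors are independent or come from shocks that push all affected agents in the same direction. The equilibrium is then unique and locally stable. They need not if the errors come from unrecognized differences in taste. With equally precise signals and small independent taste differences, every such network has a locally stable equilibrium close to consensus. In a society of weakly linked groups, a second locally stable equilibrium can coexist with it, polarized and worse for everyone. We find the exact threshold for this in the limit of small taste differences.
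\end{abstract}

\section{Introduction}

Political camps often disagree about matters of fact, even though some members of each camp talk to the other. There are two ways to read such a divide. It may be dictated by who talks to whom and by how well people understand one another. Or it may be a convention: each person holds on to her first impression because those around her hold on to theirs. On the first reading, disagreement can be reduced only by changing the network or improving communication. On the second, the same people with the same contacts could also have agreed.

The question does not arise when updating rules are exogenous. \citet{BC}, henceforth BC, provide a model in which it does. Each agent $i$ repeatedly averages what she hears from her neighbors with her own initial opinion, as in \citet{FJ}. What she hears contains a persistent error. She chooses the weight $m_i$ on her initial opinion, her \emph{anchor}, to make her long-run opinion as accurate as possible. Without errors, everyone chooses the rule $m_i=0$ of \citet{DG} and there is consensus. With small errors, equilibrium anchors are much larger than the errors and account for most of the disagreement.

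If most disagreement is chosen, it matters whether there is only one equilibrium choice. BC establish properties of equilibria and compute symmetric ones in examples, but they do not address uniqueness when there are errors. The answer is not obvious. When others anchor more, my information gets less of a hearing, which is a reason to anchor more myself. But errors also accumulate less, which is a reason to anchor less. Best replies are not monotone even with two players.

We find that the answer depends on the kind of error. Call errors \emph{aligned} if each underlying shock pushes all the agents it affects in the same direction. This covers independent errors, a bias common to everybody or to a group, and independent errors made by speakers. Result~1 says that with aligned errors there is exactly one equilibrium on every connected undirected network. The link weights, the precisions of the signals and the sizes of the errors are arbitrary, as long as each agent is subject to some error. The equilibrium is locally stable at all speeds of adjustment, and it moves smoothly with the parameters. So with aligned errors, no amount of homophily creates a tipping point.

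We then consider errors that arise because agents have slightly different tastes and do not correct for them. If I find your reports too high, you find mine too low, so these errors are not aligned. Assume that signals are equally precise. Result~2 shows that when taste differences are small, every connected undirected network has a locally stable equilibrium with almost perfect aggregation, however weak some of its ties are. Result~3 shows that a society of weakly linked groups can also have a locally stable equilibrium in which each group learns almost nothing from the others. Everyone is worse off there, and the disagreement between groups does not vanish with the taste differences. The result gives an explicit threshold for this equilibrium, which is sharp as taste differences go to zero. Result~4 shows that multiplicity also occurs when agents weigh all their neighbors equally.

We do not settle uniqueness on all directed networks. Result~5 proves it on any given directed network when aligned errors are small, and on the directed circle with independent errors of any size.

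\subsection{Related Literature}

The model and the best replies in Proposition~1 are from BC, who also show that the equilibrium outcome is unique when there are no errors.\footnote{We refer to the numbering in the November 2023 version of BC.} Their Section~7.1 names imperfectly known tastes as a possible source of errors and treats them as one more reason to anchor. We show that the correlation they induce can change the set of equilibria.

The closest other work is \citet{CFP}. They characterize the equilibria of a game in which DeGroot agents choose their self-confidence, and prove that best-reply dynamics converge. Communication in their model is free of error, and all strict equilibria yield the same efficient consensus. In \citet{BKO} the anchors are fixed and the strategies are the opinions themselves. Equilibrium weights on private and social information also appear in \citet{BK} and \citet{DGH}, where agents weigh each neighbor separately. The latter paper studies a changing state and raises uniqueness on general networks as a question for that model. \citet{AW} find multiple equilibria when agents learn from prices, and \citet{SY} study whom Bayesian agents listen to when perspectives are unknown.

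Our uniqueness proof counts equilibria by their index, as in \citet{Dierker}. We establish a definiteness condition like that of \citet{Rosen}, but only at equilibria. Its link to stability at all speeds goes back to \citet{AM}. One ingredient is a positive semidefinite matrix built from the sets of agents visited by random walks. Such matrices are studied by \citet{GCS}, and the capacity calculation behind ours is familiar from \citet{Sz}. The new step is to combine this matrix with the agents' first-order conditions so as to sign the Jacobian of the game.

\section{Basic Model}

\subsection{The network and the rules}

There are $n\ge2$ agents. Agent $i$ gives weight $A_{ij}$ to agent $j$, where $A$ is an irreducible stochastic matrix with zero diagonal. Thus all networks are connected. Taking $d$ to be a positive left eigenvector of $A$, we can write
\[
A_{ij}=w_{ij}/d_i,\qquad d_i=\sum_j w_{ij}=\sum_j w_{ji}.
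\]
The network is \emph{undirected} if $w_{ij}=w_{ji}$. This includes every undirected graph on which agents weigh their neighbors equally. Let $D=\diag(d)$ and $W=(w_{ij})$, and let $\Delta=D-W$ be the Laplacian.

Agent $i$ has an initial opinion, or \emph{seed}, $x_i=\theta+\delta_i$. The $\delta_i$ are independent, with mean zero and variances $\sigma_i^2>0$. She updates according to
\[
y_i^t=(1-\gamma_i)y_i^{t-1}+\gamma_i\Big(m_ix_i+(1-m_i)\big(\textstyle\sum_jA_{ij}y_j^{t-1}+\xi_i\big)\Big),
\]
where $\gamma_i\in(0,1]$, $m_i\in[0,1]$, and $\xi_i$ is her persistent error. If $m\ne0$, every agent has a path to an anchored agent, so opinions converge to the unique solution of
\begin{equation}\label{limit}
y_i=m_ix_i+(1-m_i)\big(\textstyle\sum_jA_{ij}y_j+\xi_i\big).
\end{equation}
The speeds $\gamma_i$ do not enter this equation, and we hold them fixed. Since $y_i-\theta$ does not depend on $\theta$, we set $\theta=0$.

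\subsection{Two kinds of errors}

The errors are independent of the $\delta_i$ and have finite second moments $\varpi_i=E\xi_i^2$. They are \emph{aligned} if every $\varpi_i$ is positive and $\xi$ is a finite sum
\begin{equation}\label{aligned}
\xi=\sum_a\ell^a\zeta_a,
\end{equation}
where each loading $\ell^a$ is a nonnegative, nonzero vector, $E\zeta_a^2=1$, and $E\zeta_a\zeta_{a'}=0$ for $a\ne a'$. For independent mean-zero errors, the loadings are multiples of the coordinate vectors. For a bias shared by a group, the loading is a multiple of the group's indicator. For an error made by speaker $j$, it is a multiple of column $j$ of $A$.

For the second kind of error, suppose that agent $i$ wants to match $\theta+b_i$, observes $\theta+b_i+\delta_i$, and takes her neighbors' reports at face value. The tastes $b_i$ are independent, with mean zero and variance $\beta>0$. Measuring her seed and her opinion net of $b_i$ brings us back to (\ref{limit}), with
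\begin{equation}\label{taste}
\xi_i=\sum_jA_{ij}b_j-b_i .
\end{equation}
We call these \emph{taste errors}. A shock to $b_j$ pushes $j$ and her listeners in opposite directions.

\subsection{Equilibrium and stability}

Agent $i$ chooses $m_i$ to minimize $L_i=\limsup_tE(y_i^t)^2$, which equals $Ey_i^2$ when $m\neq0$. An \emph{equilibrium} is a pure Nash equilibrium of this game. Writing $B_i$ for $i$'s best reply, we call an equilibrium \emph{stable} if it is locally asymptotically stable under
\[
\dot m_i=\eta_i\big(B_i(m_{-i})-m_i\big)
\]
for every choice of speeds $\eta_i>0$.

\section{Some properties of equilibrium opinions}

This section collects three technical Propositions on which the Results rest. All proofs are in the Appendix.

\subsection{The first-order conditions}

For $m\in(0,1)^n$, let $k_i=d_im_i/(1-m_i)$ and $K=\diag(k)$. Equation (\ref{limit}) becomes $(K+\Delta)y=Kx+D\xi$, so
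\begin{equation}\label{green}
y=Px+GD\xi,\qquad G=(K+\Delta)^{-1},\qquad P=GK .
\end{equation}
The matrix $P$ is stochastic, and $P_{ij}$ is the weight of $j$'s seed in $i$'s long-run opinion. Define
\[
F_i(k)=E\,y_i(x_i-y_i)=\sigma_i^2P_{ii}-L_i,\qquad J_{ij}=\partial F_i/\partial k_j .
\]
We say that $J$ is \emph{positive definite} if $z\T Jz>0$ for all $z\ne0$. It need not be symmetric.

\stmt{Proposition 1}{(i) If $m_{-i}\ne0$, agent $i$ has a unique best reply $B_i(m_{-i})\in(0,1)$, which is smooth in $m_{-i}$. With aligned errors, $B_i>\underline m_i\equiv\varpi_i/(\sigma_i^2+\varpi_i)$.

(ii) The equilibria other than $m=0$ are exactly the profiles in $(0,1)^n$ at which $F=0$. With aligned errors, $m=0$ is not an equilibrium.

(iii) If $J$ is positive definite at an interior equilibrium, then that equilibrium is stable and $\det(I-\partial B/\partial m)>0$ there.}

\subsection{Tracing opinions to their sources}

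Consider a walk on the network that, at agent $l$, stops with probability $m_l$ and otherwise moves according to $A$. Starting from $i$, its expected number of visits to $j$ is $(k_j+d_j)G_{ij}$. Hence
\[
H_{ij}=G_{ij}/G_{jj}
\]
is the probability that it reaches $j$. Let $\phi_{ij}=H_{ij}H_{ji}$ be the probability of a round trip. It measures the strength of the echo between $i$ and $j$. We have $\phi_{ii}=1$, and $0<\phi_{ij}<1$ for $i\ne j$.

With aligned errors, opinions are combinations of orthonormal \emph{sources}: the normalized seeds $x_l/\sigma_l$ and the shocks $\zeta_a$. Each source has a \emph{profile} $h$, which lists its coefficients in $y_1,\dots,y_n$. The profile of seed $l$ is $h_i=G_{il}k_l\sigma_l$, and that of shock $a$ is $h=GD\ell^a$. Writing $\sum_h$ for a sum over all sources, we have $Ey_iy_j=\sum_hh_ih_j$.

Every profile has the form $h=Gc$ with $c\ge0$ and $c\neq0$. For such a vector, define
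\[
\alpha_{ij}=H_{ij}h_j/h_i .
\]
This is the share of the source's effect on $i$ that passes through $j$. Counting only the visits to $l$ made from the first visit to $j$ onward gives $G_{il}\ge H_{ij}G_{jl}$. Therefore
\begin{equation}\label{basic}
H_{il}\ge H_{ij}H_{jl},\qquad 0<\alpha_{ij}\le1,\qquad \alpha_{ij}\alpha_{ji}=\phi_{ij}.
\end{equation}
Finally, let $\mu_{ij}=k_iG_{ij}k_j>0$. The rows and columns of $\Delta$ sum to zero, so
\begin{equation}\label{margins}
\sum_j\mu_{ij}=\sum_j\mu_{ji}=k_i .
\end{equation}

\stmt{Proposition 2}{Assume aligned errors. At an equilibrium, for every vector $z$,
\begin{equation}\label{form}
z\T Jz=\sum_h\sum_{i,j}\mu_{ij}\Big[\tfrac12v_i^2+\tfrac12v_j^2+(2-2\alpha_{ij}-\alpha_{ji})v_iv_j\Big],
\end{equation}
where $v_i=z_ih_i/k_i$. Both $v$ and $\alpha$ depend on the source.}

\subsection{Counting each agent once}

On an undirected network, $G$ is symmetric and positive definite. The next Proposition says that its off-diagonal entries can be raised, by a factor close to two for some pairs, without losing semidefiniteness. The entries of $G$ count repeated visits by a walk. The new matrix records only whether each agent is visited.

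\stmt{Proposition 3}{Assume that the network is undirected, and let $h=Gc$ with $c\ge0$, $c\ne0$. Set $\Gamma_{ii}=1$ and
\[
\Gamma_{ij}=1+\frac{(1-\alpha_{ij})(1-\alpha_{ji})}{1-\phi_{ij}}\qquad(i\ne j).
\]
Then the matrix with entries $G_{ij}\Gamma_{ij}$ is positive semidefinite.}

\section{Rule choice with aligned errors}

\stmt{Result 1}{On any connected undirected network, with any signal precisions and any aligned errors, there is exactly one equilibrium. It is stable, and it depends smoothly on the link weights, the precisions and the loadings.}

We show that $J$ is positive definite at every equilibrium. Every equilibrium then has index $+1$, and since the indices add up to one, there is only one.

To see what has to be overcome, look at a single bracket in (\ref{form}). It is positive definite when the coefficient of $v_iv_j$ lies strictly between $-1$ and $1$. This holds when the echo between $i$ and $j$ is strong. It fails when the source reaches them by separate routes, because the coefficient is then close to $2$. Such agents have correlated mistakes, and when one of them anchors more, the other can anchor less. One might therefore expect one equilibrium in which the first does the anchoring and another in which the second does.

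Two facts rule this out. First, Proposition~3 lets us cut the excessive coefficients from about $2$ to about $1$, at a cost borne by pairs with strong echoes. Second, in equilibrium a set of agents with strong mutual echoes owes much of its variance to its own seeds, and the terms coming from those seeds have a surplus. The first-order conditions give an exact identity that moves this surplus to the terms that need it.

Result~1 has two immediate consequences. The equilibrium inherits every symmetry of the environment, so the symmetric equilibria that BC compute for the complete network and the star are the only ones. And there is no hysteresis. If ties between two camps weaken and then recover, equilibrium behavior returns to where it started. The equilibrium may well be polarized, but the extent of polarization is fixed by the primitives.

\section{Taste differences and self-fulfilling polarization}

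In this section the network is undirected, $\sigma_i=1$ for all $i$, and errors are given by (\ref{taste}). Then $D\xi=-\Delta b$, so $y=Px-(I-P)b$. Writing $P_i$ and $e_i$ for row $i$ of $P$ and of $I$, the equilibrium conditions are
\begin{equation}\label{tasteF}
F_i=P_{ii}-\|P_i\|^2-\beta\|e_i-P_i\|^2=0 .
\end{equation}

\subsection{Near consensus is an equilibrium}

\stmt{Result 2}{Assume taste errors and $\sigma_i=1$. For each $n$ there are $\bar\beta>0$ and $C<\infty$ such that, on every connected undirected network with $n$ agents and for every $\beta<\bar\beta$, there is a stable equilibrium with $|P_{ij}-1/n|\le C\beta$ for all $i,j$.}

In this equilibrium $L_i=1/n+O(\beta)$ and $E(y_i-y_j)^2=O(\beta)$. The constants do not depend on the link weights. However weak a tie is, information crosses it when anchors are light enough.

\subsection{When polarization is an equilibrium too}

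Divide the agents into two or more groups of sizes $n_g\ge2$. Each group is internally connected, with fixed weights and Laplacian $\Delta_g$. A tie between groups has weight $\beta^2w'_{ij}$, where the $w'_{ij}$ are fixed and make the whole network connected. As the result will show, $\beta^2$ is the critical scale for these ties. Two numbers describe group $g$:
\[
C_g=\sum_{i\in g,\ j\notin g}w'_{ij},\qquad R_g=\frac{\tr\Delta_g^+}{n_g},
\]
where $\Delta_g^+$ is the pseudoinverse. The first is the group's exposure to outsiders. The second is half the average effective resistance between two independently drawn members, so it is small for a cohesive group.

Let $P^0_{ij}=1/n_g$ if $i$ and $j$ are both in $g$, and $P^0_{ij}=0$ if they are in different groups. Under $P^0$, each group pools its own seeds and ignores all others.

\stmt{Result 3}{Assume taste errors and $\sigma_i=1$ on the network just described.

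(i) If $4C_gR_g<(n_g-1)^2$ for every group, then for all small $\beta$ there is a stable equilibrium with $P=P^0+O(\beta)$. It coexists with the equilibrium of Result~2, and every agent is strictly worse off in it.

(ii) If $4C_gR_g>(n_g-1)^2$ for some group, there is no sequence of interior equilibria along which $\beta\to0$ and $P\to P^0$.}

In the polarized equilibrium, members of the same group almost agree. For members of different groups $g$ and $g'$, $E(y_i-y_j)^2$ tends to $1/n_g+1/n_{g'}$. Losses tend to $1/n_g$ instead of $1/n$. With groups of equal size, coordinating on this equilibrium multiplies everyone's loss by approximately the number of groups.

The mechanism is a contest for influence within each group. By (\ref{tasteF}), each agent wants her own seed to have weight $L_i$ in her opinion. In an isolated group that pools its seeds, these claims add up to about $1+\beta(n_g-1)$, which is more than a common opinion can satisfy. The excess can be absorbed in two ways. With heavy anchors, members disagree a little, so each can overweight her own seed. With light anchors, outside information comes in, and it initially lowers the claims twice as fast as it lowers the weight available.

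If $\sum_{i\in g}k_i=\beta\kappa_g$, the balance is, to first order,
\begin{equation}\label{balance}
R_g\kappa_g+\frac{C_g}{\kappa_g}=n_g-1 .
\end{equation}
The two terms on the left correspond to the two ways of absorbing the excess. The condition in Result~3(i) says that (\ref{balance}) has two roots, and the stable polarized equilibrium corresponds to the larger one. There, agents anchor in order to hold their own against members of their group. As a side effect, the group stops learning from anyone else.

\subsection{Simple examples}

\paragraph{Two couples.} Put four agents on a cycle whose links have alternating weights $1-\epsilon$ and $\epsilon$. When all use the same $k$,
\[
4F_i=\sum_{\lambda\in\{2\epsilon,\;2-2\epsilon,\;2\}}\frac{\lambda(k-\beta\lambda)}{(k+\lambda)^2},
\]
where $\lambda$ runs over the nonzero eigenvalues of $\Delta$. For $\beta=0.1$ and $\epsilon=0.001$, the signs at $k=0.001$, $0.002$, $0.05$ and $0.2$ are $-,+,-,+$. There are therefore at least three equilibria. Their anchors are approximately $0.0012$, $0.005$ and $0.16$, and the corresponding losses are $0.35$, $0.43$ and $0.54$.

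\paragraph{Two cliques and a bridge.} Large groups can take the place of weak ties.

\stmt{Result 4}{Join two cliques of $N$ agents by a single link, and give every link weight one. Assume $\sigma_i=1$ and taste errors with $\beta=N^{-5/4}$. For large $N$ there are at least three equilibria. Every agent's loss is $(1+o(1))/(2N)$ in one of them and $(1+o(1))/N$ in another.}

\section{Discussion}

\subsection{Robustness and the number of equilibria}

The proofs show that $J$ is positive definite at the equilibria of Results~2 and~3(i). By the implicit function theorem, both persist and remain stable under small enough changes in the precisions, the weights or the distribution of errors. In particular, they survive the addition of small enough independent errors.

The same argument shows that stable equilibria can be exponentially many. Take $n/4$ copies of a four-agent network that has both equilibria. Assigning either equilibrium to each copy gives a zero of $F$ at which $J$ is block diagonal and positive definite. The map $F$ is smooth in the weights, including at zero weights. So if the copies are joined by weak enough ties, the resulting connected network has at least $2^{n/4}$ stable equilibria.

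\subsection{Directed networks}

Propositions~1 and~2 hold on directed networks, and they suffice in two cases.

\stmt{Result 5}{There is exactly one equilibrium, and it is stable,

(i) on the directed circle, with any precisions and independent mean-zero errors of any positive variances;

(ii) on any connected network with aligned errors, if $\max_i\varpi_i$ is below a positive bound that depends on the network and the precisions.}

\section{Concluding remarks}

On undirected networks, the source of misunderstanding matters for how polarization should be read. With aligned errors, polarization reflects the network and the quality of information, and only a lasting change in these can alter the equilibrium. With taste errors, it can be a coordination failure, and a coordinated change of habits could leave everyone permanently better informed.

Several questions remain. Proposition~3 relies on the symmetry of $G$, and we do not know whether Result~1 extends to all directed networks. Our stability statements are local. Alignment is sufficient for uniqueness, but we have not characterized all the error structures that guarantee it. Finally, agents here care only about long-run opinions. Agreement across weak ties is slow, so impatience may affect which equilibria survive.

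\section*{Appendix A: Uniqueness}

\pf{Proposition 1} (i) We follow Propositions~4 and~6 of BC. Let $T$ be the matrix with entries $(1-m_j)A_{jl}$ for $j,l\ne i$. Its spectral radius is below one because the network is connected. Let $\omega=A_{i,-i}(I-T)^{-1}\ge0$. Solving (\ref{limit}) for $y_{-i}$ in terms of $y_i$ gives
\[
\sum_jA_{ij}y_j+\xi_i=u_i+(1-r_i)y_i,
\]
where
\[
u_i=\xi_i+\sum_{j\ne i}\omega_j\big(m_jx_j+(1-m_j)\xi_j\big),\qquad r_i=\sum_{j\ne i}\omega_jm_j .
\]
Here we used $\omega(I-T)\one=1$, which says that $1-r_i=\sum_j\omega_j(1-m_j)A_{ji}\ge0$. If $m_{-i}\ne0$, the first anchored agent on a shortest path from $i$ to the other anchored agents has $\omega_j>0$. So $0<r_i\le1$ and $Eu_i^2>0$.

Neither $u_i$ nor $r_i$ depends on $m_i$, and $Eu_ix_i=0$. We obtain
\[
y_i=p_ix_i+(1-p_i)\frac{u_i}{r_i},\qquad p_i=\frac{m_i}{m_i+(1-m_i)r_i}.
\]
The weight $p_i$ rises from $0$ to $1$ with $m_i$, and $L_i=p_i^2\sigma_i^2+(1-p_i)^2Eu_i^2/r_i^2$. The unique best reply is therefore given by
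\[
\frac{B_i}{1-B_i}=\frac{Eu_i^2}{r_i\sigma_i^2}.
\]
With aligned errors all $E\xi_j\xi_l$ are nonnegative, so $Eu_i^2>\varpi_i$ and $B_i>\underline m_i$.

(ii) If $m_j>0$ in an equilibrium, then (i) shows that all other anchors are interior, and hence so is $m_j$. For interior $m$, the formulas above give
\begin{equation}\label{factor}
F_i=\frac{(1-p_i)(\sigma_i^2+Eu_i^2/r_i)}{m_i+(1-m_i)r_i}\,\big(m_i-B_i(m_{-i})\big),
\end{equation}
and the first factor is positive. At $m=0$, the sum $\sum_id_iy_i^t/\gamma_i$ changes by $d\T\xi$ in every period. With aligned errors $E(d\T\xi)^2>0$, so some agent has an infinite loss. She can secure $\sigma_i^2$ by choosing $m_i=1$.

(iii) By (\ref{factor}), at an equilibrium $\diag(\eta)(I-\partial B/\partial m)=D_1JD_2$ for positive diagonal matrices $D_1,D_2$. This matrix is similar to $(D_1D_2)^{1/2}J(D_1D_2)^{1/2}$, which is positive definite. All its eigenvalues thus have positive real part, which gives both claims. $\blacksquare$

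\pf{Proposition 2} Differentiating $(K+\Delta)y=Kx+D\xi$ gives $\partial y_i/\partial k_j=G_{ij}(x_j-y_j)$. Hence
\[
J_{ij}=G_{ij}\,E(x_j-y_j)(x_i-2y_i).
\]
The condition $F_j=0$ reads $k_j\sigma_j^2G_{jj}=L_j$, so
\begin{equation}\label{foc}
Ex_jy_i=G_{ij}k_j\sigma_j^2=H_{ij}L_j .
\end{equation}
It follows that
\[
J_{ij}=1_{\{i=j\}}\frac{L_i}{k_i}+G_{ij}\big(2Ey_iy_j-2H_{ij}L_j-H_{ji}L_i\big).
\]
Substituting $Ey_iy_j=\sum_hh_ih_j$ and $H_{ij}L_j=\sum_h\alpha_{ij}h_ih_j$ gives
\[
z\T Jz=\sum_h\Big[\sum_ik_iv_i^2+\sum_{i,j}\mu_{ij}(2-2\alpha_{ij}-\alpha_{ji})v_iv_j\Big].
\]
Now apply (\ref{margins}). $\blacksquare$

\pf{Proposition 3} Give each finite walk $(i_0,\dots,i_t)$, $t\ge0$, the nonnegative mass
\[
c_{i_0}c_{i_t}\prod_{s=1}^tw_{i_{s-1}i_s}\Big/\prod_{s=0}^t(k_{i_s}+d_{i_s}).
\]
Expanding $G=(K+D-W)^{-1}$ as a geometric series shows that the total mass is $c\T Gc$. For the walks that avoid a set $S$, we replace $G$ by the inverse of the restriction of $K+\Delta$ to the complement of $S$, padded with zeros. By the block inverse formula, that matrix is $G-G_{\cdot S}G_{SS}^{-1}G_{S\cdot}$. Since $G$ is symmetric, the walks that visit $S$ have mass $h_S\T G_{SS}^{-1}h_S$.

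Let $\Lambda_{ij}$ be the mass of the walks that visit both $i$ and $j$. The matrix $\Lambda$ is the Gram matrix of the indicators of visiting each agent, so it is positive semidefinite. We have $\Lambda_{ii}=h_i^2/G_{ii}$. For $i\ne j$, put $\chi=h_ih_jG_{ij}/(G_{ii}G_{jj})$, and note that $\phi_{ij}\Lambda_{ii}=\chi\alpha_{ji}$ and $\phi_{ij}\Lambda_{jj}=\chi\alpha_{ij}$. Inclusion and exclusion gives
\[
\Lambda_{ij}=\Lambda_{ii}+\Lambda_{jj}-\frac{\Lambda_{ii}+\Lambda_{jj}-2\chi}{1-\phi_{ij}}
=\chi\,\frac{2-\alpha_{ij}-\alpha_{ji}}{1-\phi_{ij}}=\chi\,\Gamma_{ij}.
\]
Thus $G_{ij}\Gamma_{ij}=(G_{ii}/h_i)\Lambda_{ij}(G_{jj}/h_j)$ for all $i,j$. $\blacksquare$

\pf{Result 1} Fix an equilibrium and a vector $z\ne0$. Steps~1 to~3 show that $z\T Jz>0$.

\smallskip\noindent\textbf{Step 1: moving the surplus.} For each source define a vector $f$ as follows. If the source is seed $l$, let $f_i=\sqrt{1-\phi_{il}}$. If it is a shock, let $f_i=1$. In both cases,
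\begin{equation}\label{fbound}
1-\alpha_{ji}\le f_i^2\le1\quad\text{for all }i,j.
\end{equation}
Indeed, for seed $l$ we have $\alpha_{ji}=H_{ji}H_{il}/H_{jl}\ge H_{li}H_{il}$ by (\ref{basic}).

We claim that, for each $i$,
\begin{equation}\label{transfer}
\sum_h\sum_j\mu_{ij}(1-f_i^2)v_i^2=\sum_h\sum_j\mu_{ij}H_{ji}\alpha_{ij}^2v_i^2 .
\end{equation}
Write $s_i=z_i/k_i$, so that $v_i=s_ih_i$. Only seeds contribute to the left side. By (\ref{margins}) and (\ref{foc}), it equals
\[
k_is_i^2\sum_l\phi_{il}G_{il}^2k_l^2\sigma_l^2=s_i^2\sum_l\mu_{il}\phi_{il}H_{il}L_l .
\]
The right side equals $s_i^2\sum_j\mu_{ij}H_{ji}H_{ij}^2\sum_hh_j^2$, which is the same.

Put $U_{ij}=1+f_i^2+H_{ji}\alpha_{ij}^2$. By (\ref{transfer}), $\sum_h\sum_{i,j}\mu_{ij}U_{ij}v_i^2=2\sum_h\sum_{i,j}\mu_{ij}v_i^2$. Since $\mu$ is symmetric, (\ref{form}) becomes
\[
2z\T Jz=\sum_h\sum_{i,j}\mu_{ij}\Big[\tfrac12U_{ij}v_i^2+\tfrac12U_{ji}v_j^2+(4-3\alpha_{ij}-3\alpha_{ji})v_iv_j\Big].
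\]

\noindent\textbf{Step 2: lowering the cross terms.} For each source, apply Proposition~3 to the vector with entries $k_if_iv_i$. This gives $\sum_{i,j}\mu_{ij}\Gamma_{ij}f_if_jv_iv_j\ge0$. Hence
\begin{equation}\label{lower}
2z\T Jz\ge\sum_h\sum_{i,j}\mu_{ij}\Big[\tfrac12U_{ij}v_i^2+\tfrac12U_{ji}v_j^2+X_{ij}v_iv_j\Big],
\end{equation}
where $X_{ij}=4-3\alpha_{ij}-3\alpha_{ji}-\Gamma_{ij}f_if_j$. The terms with $i=j$ vanish, because $U_{ii}=2+f_i^2=-X_{ii}$.

\smallskip\noindent\textbf{Step 3: each remaining bracket is positive definite.} Fix a source and $i\ne j$. Abbreviate $\alpha=\alpha_{ij}$, $\alpha'=\alpha_{ji}$, $\phi=\alpha\alpha'\in(0,1)$, $\Gamma=\Gamma_{ij}$, $X=X_{ij}$ and $\psi=f_if_j$. By the Cauchy--Schwarz inequality,
\[
\sqrt{U_{ij}U_{ji}}\ \ge\ 1+\psi+\sqrt{H_{ij}H_{ji}}\,\alpha\alpha'=1+\psi+\phi^{3/2}.
\]
So it suffices to show that $|X|<1+\psi+\phi^{3/2}$.

Let $u=\sqrt{(1-\alpha)(1-\alpha')}$. We have $u\le\psi\le1$ by (\ref{fbound}). Also $\Gamma\ge1+u^2$ and $1-\alpha-\alpha'\le u^2$. Therefore
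\[
X-1-\psi=3(1-\alpha-\alpha')-(1+\Gamma)\psi\ \le\ 3u^2-(2+u^2)u=-u(1-u)(2-u)\ \le\ 0 .
\]
For the other direction, note that $\alpha+\alpha'\le1+\phi$. Since $\alpha,\alpha'\ge\phi$, we also have $\Gamma-1\le1-\phi$. Therefore
\[
-X-1-\psi=3(\alpha+\alpha')-5+(\Gamma-1)\psi\ \le\ 2\phi-1\ <\ \phi^2\ \le\ \phi^{3/2}.
\]
Every bracket in (\ref{lower}) with $i\ne j$ is thus positive definite in $(v_i,v_j)$. All $\mu_{ij}$ and $h_i$ are positive and $z\ne0$, so $z\T Jz>0$.

\smallskip\noindent\textbf{Step 4: counting.} By Proposition~1, the equilibria are the fixed points of $B$ in the box $\prod_i[\underline m_i,1]$, and $B$ maps this box smoothly into its interior. The map $m\mapsto m-B(m)$ has Brouwer degree one on the box, as a linear homotopy from $B$ to a constant interior point shows. By Step~3 and Proposition~1(iii), its Jacobian determinant is positive at every zero. The degree then equals the number of zeros, so there is exactly one. Stability follows from Proposition~1(iii), and smooth dependence from the implicit function theorem. $\blacksquare$

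\pf{Result 5} In (\ref{form}) the terms with $i=j$ vanish. For $i\ne j$ we have $2\alpha_{ij}+\alpha_{ji}<3$. So $J$ is positive definite whenever
\begin{equation}\label{simple}
2\alpha_{ij}+\alpha_{ji}>1\quad\text{for all sources and all }i\ne j.
\end{equation}
If this holds at every equilibrium, Step~4 above applies unchanged.

(i) Each profile is proportional to a column $l$ of $G$. On the directed circle, either every walk from $i$ to $l$ visits $j$, or every walk from $j$ to $l$ visits $i$. So one of $\alpha_{ij},\alpha_{ji}$ equals one. The other is positive, and (\ref{simple}) holds.

(ii) At an equilibrium, $\Delta y=K(x-y)+D\xi$, $F=0$ and $L_i\le\sigma_i^2$. Hence
\[
\tfrac12\sum_{i,j}w_{ij}E(y_i-y_j)^2=E\,y\T\Delta y=\sum_id_iEy_i\xi_i\le\sum_id_i\sigma_i\sqrt{\varpi_i}.
\]
By connectedness, $E(y_i-y_j)^2\to0$ for all pairs as $\max_i\varpi_i\to0$, uniformly over equilibria. The coefficient of $x_j$ in $y_j-y_i$ is $P_{jj}(1-H_{ij})$. Moreover, since $P$ is stochastic,
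\[
\sigma_j^2P_{jj}=L_j\ge\sum_lP_{jl}^2\sigma_l^2\ge\Big(\sum_l\sigma_l^{-2}\Big)^{-1}.
\]
Thus every $H_{ij}$ tends to one. Once all $\phi_{ij}$ exceed $1/8$, we have $2\alpha_{ij}+\alpha_{ji}\ge\sqrt{8\phi_{ij}}>1$. $\blacksquare$

\section*{Appendix B: Multiplicity}

\pf{Results 2 and 3(i)} Write $\Delta=\bigoplus_g\Delta_g+\beta^2\Delta'$, where $\Delta'$ is the Laplacian of $w'$. For Result~2 there is a single group, with $\Delta'=0$ and $C_g=0$.

\smallskip\noindent\textbf{Step 1: removing the singularity at $\beta=0$.} For $i\in g$ write $k_i=\beta\kappa_g\pi_i$, where $\kappa_g>0$ and $\pi_g=(\pi_i)_{i\in g}$ is a positive probability vector. Let
\[
\Pi_g=\diag(\pi_g),\qquad Z_g=(I-\one\pi_g\T)\Delta_g^+(I-\pi_g\one\T).
\]
Then $\Delta_gZ_g=I-\pi_g\one\T$ and $\pi_g\T Z_g=0$. Using these identities, multiplication by $\Delta_g+t\Pi_g$ verifies that, for small $t>0$,
\[
(\Delta_g+t\Pi_g)^{-1}=\one\one\T/t+Z_g(I+t\Pi_gZ_g)^{-1}.
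\]
Consequently
\begin{equation}\label{Pexp}
P=(I+\beta\bar G\Delta')^{-1}\,\bar G\,\bigoplus_g\kappa_g\Pi_g,\qquad
\bar G=\bigoplus_g\Big[\frac{\one\one\T}{\kappa_g}+\beta Z_g(I+\beta\kappa_g\Pi_gZ_g)^{-1}\Big].
\end{equation}
This extends $P$, and hence $F$, analytically to a neighborhood of $\beta=0$. At $\beta=0$ we have $P=\bigoplus_g\one\pi_g\T$, and $F_i=\pi_i-\|\pi_g\|^2$ for $i\in g$. In particular $\sum_{i\in g}\pi_iF_i$ vanishes identically at $\beta=0$. So
\[
\Psi_g=\beta^{-1}\sum_{i\in g}\pi_iF_i
\]
is analytic too.

\smallskip\noindent\textbf{Step 2: existence.} For $\beta>0$, the system $F=0$ is equivalent to
\begin{equation}\label{system}
F_i-\frac1{n_g}\sum_{j\in g}F_j=0\quad(i\in g),\qquad\Psi_g=0,\qquad\text{for all }g.
\end{equation}
At $\beta=0$ the first equations read $\pi_i-1/n_g=0$. At these uniform weights, (\ref{Pexp}) gives $P=P^0+\beta P^1+O(\beta^2)$, with diagonal blocks
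\[
P^1_{gg}=\frac{\kappa_g}{n_g}\Delta_g^+-\frac{C_g}{\kappa_g}\,\frac{\one\one\T}{n_g}.
\]
Substituting in (\ref{tasteF}), we find that at $\beta=0$
\[
n_g\Psi_g=\tr P^1_{gg}-\frac2{n_g}\one\T P^1_{gg}\one-(n_g-1)=R_g\kappa_g+\frac{C_g}{\kappa_g}-(n_g-1).
\]
When $4C_gR_g<(n_g-1)^2$, this expression has a largest positive root $\kappa_g^*$, and its derivative there is positive. The Jacobian of (\ref{system}) in $(\pi,\kappa)$ is then block triangular and nonsingular. The implicit function theorem gives solutions with $\pi_i=1/n_g+O(\beta)$ and $\kappa_g=\kappa_g^*+O(\beta)$. By Proposition~1(ii) they are equilibria, and they satisfy $P=P^0+O(\beta)$.

\smallskip\noindent\textbf{Step 3: stability.} The matrix $\beta J$ is the Jacobian of $F$ with respect to $k/\beta$. From the expression for $F$ at $\beta=0$, along our solutions
\[
\beta J=\bigoplus_g\frac1{\kappa_g^*}\Big(I-\frac{\one\one\T}{n_g}\Big)+O(\beta).
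\]
Let $V$ be the matrix whose columns are the equilibrium vectors $\pi_g$, padded with zeros. Then $\beta JV$ and $V\T\beta J$ are $O(\beta)$. By the chain rule, $V\T(\beta J)V=\beta\,\partial\Psi/\partial\kappa$, and $\partial\Psi/\partial\kappa$ tends to a positive diagonal matrix. Any vector can be written as $z=Va+z'$, where $z'$ sums to zero in each group. For small $\beta$, and positive constants $c_1,c_2$,
\[
z\T(\beta J)z\ge c_1\beta\|a\|^2+c_1\|z'\|^2-c_2\beta\|a\|\,\|z'\|.
\]
The right side is positive for $z\ne0$ once $\beta<4c_1^2/c_2^2$. So $J$ is positive definite and the equilibrium is stable.

\smallskip\noindent\textbf{Step 4: uniformity in Result 2.} Multiplying all weights by a constant does not change the game, so we may assume $\tr\Delta^+=n$. With one group, (\ref{Pexp}) depends on the network only through $\Delta^+$. This matrix lies in the compact set of symmetric positive semidefinite matrices with zero row sums and trace $n$. Formula (\ref{Pexp}) and Steps~2 and~3 make sense for every matrix in that set, and the functions involved are jointly analytic in its entries. For each such matrix, the solution at $\beta=0$ is $\pi=\one/n$, $\kappa=n-1$, and it is nondegenerate. By compactness, the bound on $\beta$ and all the constants can be chosen to depend only on $n$. This proves Result~2.

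In particular, Result~2 applies to the network of Result~3, even though that network varies with $\beta$. The losses $L_i=P_{ii}$ in the two equilibria are $1/n+O(\beta)$ and $1/n_g+O(\beta)$, which gives the ranking. $\blacksquare$

\pf{Result 3(ii)} Suppose that $P\to P^0$ along interior equilibria with $\beta\to0$, and fix any group $g$. We use the identities
\[
\Delta P=K(I-P),\qquad k_iP_{ij}=k_jP_{ji}.
\]
Since $\Delta P\to0$ and $P_{ii}\to1/n_g<1$, the first gives $k_i\to0$ for $i\in g$. The second gives $k_i/k_j\to1$ for $i,j\in g$.

Let $\bar k$ be the average of $k_i$ over $g$. Let $q_i=\sum_{j\notin g}P_{ij}\ge0$, with average $\bar q\to0$ over $g$, and let $Q=P_{gg}$. The block $gg$ of the first identity is
\begin{equation}\label{block}
\Delta_gQ+\beta^2(\Delta'P)_{gg}=K_{gg}(I-Q).
\end{equation}
The entries of $(\Delta'P)_{gg}$ have a sum tending to $C_g>0$. Summing all entries of (\ref{block}) therefore gives
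\begin{equation}\label{product}
n_g\bar k\bar q=\beta^2C_g(1+o(1)).
\end{equation}
In particular $\beta^2=o(\bar k)$. Multiplying (\ref{block}) by $\Delta_g^+$ now yields
\[
(I-\one\one\T/n_g)\,Q=\bar k\,(\Delta_g^++o(1)).
\]
Thus the rows of $Q$ differ by $O(\bar k)$, and $\tr Q=1-\bar q+n_gR_g\bar k+o(\bar k)$.

Put $\tau=\bar k+\bar q+\beta$. The numbers $\|P_i\|^2$, $i\in g$, differ by $O(\tau)$. By (\ref{tasteF}), so do the diagonal entries of $Q$. All entries of $Q$ are therefore $1/n_g+O(\tau)$, and $\|P_i-P_i^0\|=O(\tau)$ for $i\in g$. Expanding around $P^0$ gives $\sum_{i\in g}\|P_i\|^2=1-2\bar q+O(\tau^2)$. Summing (\ref{tasteF}) over $g$, we obtain
\[
n_gR_g\bar k+\bar q=\beta(n_g-1)+o(\tau).
\]
This implies $\tau=O(\beta)$. By (\ref{product}) and the inequality of arithmetic and geometric means, the left side is at least $2\beta\sqrt{C_gR_g}\,(1+o(1))$. Hence $4C_gR_g\le(n_g-1)^2$ for every group. $\blacksquare$

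\pf{Result 4} Call the two ends of the bridge \emph{hubs}. Give the hubs the anchor parameter $tk$ and everyone else $k$, where $t\in[1/2,2]$ and $k\in[N^{-3/2},N^{-1/8}]$. All estimates below are uniform on this rectangle. By symmetry, the two hubs share a value $F_0$, and all other agents share one value of $F_i$. So it suffices to find common zeros of $F_0$ and $\Theta=\sum_ik_iF_i$.

\smallskip\noindent\textbf{Step 1: the spectrum.} The eigenvalues of $\Delta$ are $0$, the value $N$ with multiplicity $2N-3$, and the two roots of $\lambda^2-(N+2)\lambda+2$. In increasing order, $\lambda_0=0$, $\lambda_1\sim2/N$, and $\lambda_u\in[N,N+2]$ for $u\ge2$.

Let $\Delta\varphi^u=\nu_uK\varphi^u$, with the $\nu_u$ increasing and the $\varphi^u$ orthonormal for the inner product defined by $K$. By the minimax principle, $\lambda_u/(2k)\le\nu_u\le2\lambda_u/k$. We have
\[
P=\sum_up_u\,\varphi^u(\varphi^u)\T K,\qquad p_u=\frac1{1+\nu_u}.
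\]
The terms with $u\ge2$ have total operator norm $O(k/N)=o(1/N)$. The vector $\varphi^0$ is constant.

Since $\nu_1k\le2\lambda_1<N$, subtracting the eigenvalue equations of two non-hubs in the same clique shows that $\varphi^1$ takes the same value at both. The equation of a non-hub then shows that the value at her hub is $1-\nu_1k=1+o(1)$ times her own. Orthogonality to $\varphi^0$ makes the values in the two cliques opposite. Hence
\[
P_{ij}=\frac{k_j}{2Nk}(1\pm p_1)+o(1/N),
\]
with the plus sign when $i$ and $j$ are in the same clique. As $N\beta\to0$, it follows that
\begin{equation}\label{barbell}
2NL_i=1+p_1^2+o(1),\qquad 2NF_0=t(1+p_1)-(1+p_1^2)+o(1).
\end{equation}
For large $N$, $F_0$ is therefore negative at $t=1/2$ and positive at $t=2$.

\smallskip\noindent\textbf{Step 2: the sign of $\Theta$.} Using $k_iP_{ij}=k_jP_{ji}$ in (\ref{tasteF}),
\[
\Theta=\tr\big[K\big(P-P^2-\beta(I-P)^2\big)\big]=\sum_{u\ge1}\|K\varphi^u\|^2(1-p_u)\big(p_u-\beta(1-p_u)\big),
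\]
where $k/2\le\|K\varphi^u\|^2\le2k$. The term $u=1$ is positive and of exact order $k\min\{Nk,1/(Nk)\}$. For $u\ge2$, $p_u$ is of exact order $k/N$. So the sum of these terms is negative and of exact order $kN^{-1/4}$ when $k\le N^{-1/2}$, and it is positive at $k=N^{-1/8}$. At
\[
k=N^{-3/2},\quad N^{-9/8},\quad N^{-1/2},\quad N^{-1/8},
\]
the signs of $\Theta$ are thus $-,+,-,+$, for all $t$ and large $N$.

\smallskip\noindent\textbf{Step 3: three zeros.} The Poincar\'e--Miranda theorem says that two continuous functions on a rectangle have a common zero if the first has opposite signs on one pair of opposite sides and the second has opposite signs on the other pair. It gives an equilibrium in the interior of each of the three rectangles between consecutive values of $k$ above. In the first rectangle $p_1\to0$, and in the third $p_1\to1$. The losses follow from (\ref{barbell}). $\blacksquare$

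\end{document}
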